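\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\E{\mathsf{E}}
\def\P{\mathsf{P}}
\def\R{\mathbb{R}}
\def\d{\mathrm{d}}
\def\cO{\mathcal{O}}
\def\cL{\mathcal{L}}
\def\cW{\mathcal{W}}
\def\cB{\mathcal{B}}
\def\loc{\mathrm{loc}}

\title[Strong Optimal Controls for Almost Every Cost]{Strong Optimal Controls for Almost Every Cost when a Hypoelliptic Diffusion Is Steered along Its Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider discounted control of a non-explosive degenerate diffusion that satisfies H\"ormander's condition. The control acts on the drift along linearly independent noise directions. The running cost is bounded, and locally Lipschitz and semiconcave in the state. The control set is compact and nothing is assumed convex, so the optimal feedback may be discontinuous. We prove that, for almost every member of a family of arbitrarily small perturbations of the cost and almost every initial state, the closed-loop equation has a unique strong solution. This solution is the only optimal trajectory, and the trajectories of all minimizing sequences converge to it. For control-affine dynamics with invertible gain and separable cost, the initial state can be prescribed. The exceptional costs cannot be removed: for the noisy double integrator there is a smooth cost for which no initial state has an optimal control adapted to the noise. For the lockdown model of Federico and Ferrari with an effort cost proportional to the lockdown, we obtain a strong all-or-nothing optimal policy for almost every prevalence-dependent price.
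\end{abstract}

\maketitle

\noindent\textbf{MSC2020 subject classification}: 93E20, 60H10, 49J55, 35H10, 92D30.

\section{Introduction}

A stochastic control problem is usually solved in two stages. One first shows that the value function is regular enough to define a feedback. One then shows that the feedback can be run, in the sense that the closed-loop equation determines the state as a function of the noise. When the noise is nondegenerate and only the drift is controlled, the second stage follows from Veretennikov's theorem \cite{Ver}, which allows any bounded measurable drift. In many economic and epidemic models, however, noise enters only some of the variables.

Federico and Ferrari \cite{FF} study such a model, an SIR epidemic whose transmission rate is a controlled diffusion. They treat the first stage by combining semiconcavity with H\"ormander's condition; see \cite{FFR} for a development of that method. Their optimality result \cite[Theorem 3.3(ii)]{FF} \emph{assumes} that the closed-loop equation has a unique strong solution, and a footnote suggests that this might follow from results of Veretennikov's type. This paper is about that assumption, for general hypoelliptic systems steered along their noise.

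The available theory does not decide it. Optimal controls exist very generally if the probability space may be chosen with the control \cite{Benes,EKNJ}. On a given Brownian filtration, the classical existence theorem for degenerate noise concerns linear dynamics and convex costs \cite[Chapter 2]{YZ}. General results on degenerate equations with rough drift require some smoothness in the noiseless variables, typically a H\"older exponent of $1/2$, $2/3$ or more \cite{CdR,CHM,Half}. The results of \cite{LST} allow a jump across a smooth surface transversal to the noise. A bang-bang feedback is discontinuous, and its switching set is not known to be smooth or transversal. On the negative side, there are problems without strong optimal controls that use path dependence, following Tsirelson \cite{Tsi}, or control of the volatility \cite{CR,WZ}.

Our main result, Theorem \ref{thm:main}, says that the assumption holds for almost every cost. We work under Assumptions \ref{ass:dyn} and \ref{ass:cost}, which involve no convexity, and we add to the cost a small random series as in Assumption \ref{ass:pert}. With probability one, and from almost every initial state, the closed-loop equation then has a unique strong solution. This is the only optimal trajectory on any filtered space, and it attracts all minimizing sequences. For the problems that we call separated, any prescribed initial state is allowed. The notion of genericity is measure-theoretic, in the spirit of \cite{HSY}.

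The proof has three parts. First, the derivative $Z$ of the value function along the noise is continuously differentiable in all directions. Second, at each point $Z$ has a locally bounded density as a function of the random cost. This is a transversality statement, although the Hamilton--Jacobi--Bellman (HJB) equation is not differentiable in its unknown. It limits the time that the state spends near a switch, and so yields a version of the measure condition that is commonly assumed in deterministic bang-bang control \cite{WW}. Third, this bound prevents two optimal trajectories from branching. Just after a branching, their difference would point almost along the noise. That part is controlled by It\^o's formula for convex functions, as in the local time method \cite{LG}, and the small remainder is controlled by the measure condition. The unequal treatment of the two kinds of directions recalls \cite{Bou}.

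Theorem \ref{thm:counter} shows that ``almost every cost'' cannot be replaced by ``every smooth cost'', even if one is content with a single good initial state. The idea of separating solutions with a random multiscale drift is due to Hess-Childs and Rowan \cite{HR}, who used it for nondegenerate noise.

Section \ref{sec:setting} formulates the problem and Section \ref{sec:solution} solves it. Section \ref{sec:case} treats the lockdown model and the counterexample, and Section \ref{sec:concl} concludes. Appendix \ref{sec:app} contains the linear theory and the construction behind the counterexample.

\section{Problem Formulation}\label{sec:setting}

\subsection{The Controlled System}

Let $\cO\subseteq\R^n$ be open, let $X_0,\dots,X_m$ be smooth vector fields on $\cO$, and let $U$ be a compact metric space. We write $X$ for the matrix with columns $X_1,\dots,X_m$, and
\[
Xw:=(X_1w,\dots,X_mw),\qquad \cL:=X_0+\tfrac12\sum_{i=1}^mX_i^2 .
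\]
A \emph{control} is a progressively measurable $U$-valued process $u$ on a filtered space that satisfies the usual conditions and carries an $m$-dimensional Brownian motion $W$. It is \emph{strong} if it is adapted to the augmented filtration of $W$. The state follows the Stratonovich equation
\begin{equation}\label{eq:state}
\d x_t=X_0(x_t)\,\d t+X(x_t)\,a(x_t,u_t)\,\d t+X(x_t)\circ\d W_t,\qquad x_0\in\cO .
\end{equation}

\begin{assumption}\label{ass:dyn}\
\begin{itemize}
\item[(i)] At every point, $X_1,\dots,X_m$ are linearly independent and the Lie algebra generated by $X_0,\dots,X_m$ spans $\R^n$.
\item[(ii)] The map $a:\cO\times U\to\R^m$ is continuous and $C^2$ in $x$. Its first two $x$-derivatives are locally bounded, uniformly in $u$.
\item[(iii)] For every control and initial state, the solution of \eqref{eq:state} stays in $\cO$ for all time.
\end{itemize}
\end{assumption}

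For a Borel feedback $u_t=\widehat u(x_t)$, equation \eqref{eq:state} has a weak solution. This follows from Girsanov's theorem, applied between exits from larger and larger compact sets, and from (iii). The same theorem shows that the joint law of $W$ and of the solution stopped on leaving an open set is unique, and depends only on the feedback in that set.

\subsection{The Planner's Problem}

\begin{assumption}\label{ass:cost}
The function $f:\cO\times U\to\R$ is bounded and continuous. It is locally Lipschitz and locally semiconcave in $x$, uniformly in $u$.
\end{assumption}

We call the problem \emph{separated} if $U\subset\R^m$, $a(x,u)=\kappa(x)u$ for a smooth invertible matrix $\kappa$, and $f(x,u)=f_0(x)+c(u)$. Neither $U$ nor $c$ has to be convex.

Let $\pi$ be the product Lebesgue measure on $\Theta:=[0,1]^{\mathbb N}$. Given smooth functions $g_k:\cO\to\R$ and $\psi_k:\cO\to\R^m$, we put
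\[
g_\theta:=\sum_k\theta_kg_k,\qquad \psi_\theta:=\sum_k\theta_k\psi_k,\qquad f_\theta:=f+g_\theta+a\cdot\psi_\theta .
\]
A family of bounded functions on a set is \emph{total} if no nonzero finite signed measure on that set annihilates all of them. For example, nonzero multiples of the monomials are total on a bounded set.

\begin{assumption}\label{ass:pert}
We have $\sum_k\sup|g_k+a\cdot\psi_k|<\infty$, and $\sum_k\|(g_k,\psi_k)\|_{C^2(K)}<\infty$ for every compact $K\subset\cO$. Moreover, one of the following holds.
\begin{itemize}
\item[(P1)] (State cost.) All $\psi_k$ vanish, and $(g_k)$ is total on $\cO$.
\item[(P2)] (Price of the control.) $m=1$, all $g_k$ vanish, and $\psi_k=\psi\cdot(p_k\circ q)$. Here $\psi$ has no zeros, $a\psi$ is bounded, $q:\cO\to\R$ is smooth with Lebesgue-null level sets, and $(p_k)$ is total on $q(\cO)$.
\end{itemize}
\end{assumption}

The terms can be rescaled, so the perturbation can be as small as we like. For a fixed $\lambda>0$, the planner minimizes
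\[
J_\theta(x_0,u):=\E\int_0^\infty e^{-\lambda t}f_\theta(x_t,u_t)\,\d t .
\]
We denote by $V_\theta(x_0)$ the infimum over all controls, strong or not.

\section{The Solution to the Planner's Problem}\label{sec:solution}

The three assumptions are in force throughout this section. Define
\[
H(x,z):=\min_{u\in U}\big(f(x,u)+a(x,u)\cdot z\big).
\]
This function is concave in $z$, and it is locally Lipschitz and locally semiconcave in $(x,z)$.

Let $\cW$ be the class of continuous $w$ such that, in the sense of distributions, $Xw$ is continuous and $\cL w\in L^\infty_\loc$. Let $\cB$ be the set of Borel maps $b$ such that $b(x)$ lies in the convex hull of $a(x,U)$ for a.e.\ $x$. It is compact and metrizable for weak-$*$ convergence in $L^\infty_\loc$.

Appendix \ref{sec:lin} shows that It\^o's formula holds in $\cW$ and that the state spends no time in Lebesgue-null sets. It also shows that, for $b\in\cB$ and bounded Borel $g$, the equation
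\[
\lambda w-\cL w-b\cdot Xw=g
\]
has a unique bounded solution $w=R^bg\in\cW$ and obeys a maximum principle.

\begin{proposition}\label{prop:reg}
For every $\theta$, the function $V_\theta$ belongs to $\cW\cap C^1$ and solves
\begin{equation}\label{eq:HJB}
\lambda V_\theta-\cL V_\theta=g_\theta+H(x,Z_\theta),\qquad Z_\theta:=XV_\theta+\psi_\theta .
\end{equation}
The components of $Z_\theta$ also belong to $\cW\cap C^1$. For every control,
\begin{equation}\label{eq:regret}
J_\theta(x_0,u)-V_\theta(x_0)=\E\int_0^\infty e^{-\lambda t}r_\theta(x_t,u_t)\,\d t,\qquad r_\theta:=f+a\cdot Z_\theta-H(x,Z_\theta)\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
Lemma \ref{lem:exist} gives a bounded solution $V\in\cW$ of \eqref{eq:HJB}. It\^o's formula and localization give \eqref{eq:regret} with $V$ in place of $V_\theta$. A Borel minimizer of the Hamiltonian defines a feedback with $r_\theta=0$, so $V=V_\theta$.

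Work in a relatively compact open set. Suppose that $V,XV\in H^s_\loc$ with $0\le s\le1$. These functions are locally bounded and $H$ is locally Lipschitz, so $\cL V\in H^s_\loc$. By \eqref{eq:Kohn}, $V,XV\in H^{s+\epsilon}_\loc$. Starting from $s=0$, we reach $V,XV\in H^1_\loc$ in finitely many steps.

Put $w=\nabla V$. Since $\nabla X_iV=X_iw+(DX_i)^\top w$, both $w$ and $Xw$ are in $L^2_\loc$. With $Y=[\partial_k,X_i]$ we have $[\partial_k,X_i^2]V=YX_iV+X_iYV$. Differentiating \eqref{eq:HJB} therefore gives $|\cL w|\le C(1+|w|+|Xw|)$ locally. By Lemma \ref{lem:est}, $w$ and $Xw$ are continuous, and so the components of $w$ lie in $\cW$. The claims about $Z_\theta=X^\top w+\psi_\theta$ follow.
\end{proof}

Let $\widehat u_\theta$ be any Borel map with $r_\theta(x,\widehat u_\theta(x))=0$ for all $x$. We now study the dependence on $\theta$. The difference $H(x,Z_\theta)-H(x,Z_{\theta'})$ lies between $a(x,\widehat u_\theta)\cdot(Z_\theta-Z_{\theta'})$ and $a(x,\widehat u_{\theta'})\cdot(Z_\theta-Z_{\theta'})$. It therefore equals $b\cdot(Z_\theta-Z_{\theta'})$, where $b=b_{\theta,\theta'}\in\cB$ is a pointwise convex combination of these two drifts. Subtracting the two HJB equations, we find
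\begin{equation}\label{eq:diff}
V_\theta-V_{\theta'}=\sum_k(\theta_k-\theta'_k)\,R^b(g_k+b\cdot\psi_k),\qquad
Z_\theta-Z_{\theta'}=\sum_k(\theta_k-\theta_k')\,M^b_k,
\end{equation}
where
\[
M_k^b:=\psi_k+XR^b(g_k+b\cdot\psi_k).
\]
By Lemma \ref{lem:est}, $(\theta,x)\mapsto Z_\theta(x)$ is continuous.

\begin{proposition}\label{prop:trans}
For every compact $K\subset\cO$ there is $N$ with the following property. Fix $(\theta_k)_{k>N}$ and regard $\theta$ as a point of $[0,1]^N$. Then almost every $\theta^0\in[0,1]^N$ has a neighborhood $Q$ and a constant $C$ such that
\begin{equation}\label{eq:density}
\int_Q F(Z_\theta(x))\,\d\theta\le C\int_{\R^m}F(z)\,\d z\qquad\text{for all }x\in K\text{ and all Borel }F\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1.} We show that the vectors $M^b_k(x)$, $k\ge1$, span $\R^m$ for all $x\in\cO$ and $b\in\cB$. Suppose that $e$ is orthogonal to all of them. By Lemma \ref{lem:exist}(iii), $g\mapsto e\cdot XR^bg(x)$ is a finite signed measure $\mu$ that vanishes on Lebesgue-null sets.

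Under (P1), $\mu=0$. Taking $g=(\lambda-\cL-b\cdot X)\phi$ gives $e\cdot X\phi(x)=0$ for all $\phi\in C_c^\infty(\cO)$, and so $e=0$. Under (P2), the image under $q$ of the measure $e\psi(x)\delta_x+b\psi\mu$ annihilates all $p_k$, and hence vanishes. Its mass at $q(x)$ is $e\psi(x)$, so again $e=0$.

The map $(x,b)\mapsto M_k^b(x)$ is continuous by Lemma \ref{lem:exist}(iii). By compactness there are $N$ and $c>0$ such that the $m\times N$ matrix $M^b=(M_k^b)_{k\le N}$ satisfies
\begin{equation}\label{eq:rank}
|M^b(x)^\top e|\ge c|e|\qquad\text{for all }x\in K,\ b\in\cB,\ e\in\R^m .
\end{equation}

\emph{Step 2.} By \eqref{eq:diff} and Rademacher's theorem, almost every $\theta^0\in(0,1)^N$ is a point of differentiability of $\theta\mapsto V_\theta(x)$ for all $x$ in a countable dense set. Fix such a point. Let $\cB_0$ consist of those $b\in\cB$ for which $b(x)$ is a supergradient of $H(x,\cdot)$ at $Z_{\theta^0}(x)$ for a.e.\ $x$. For $b\in\cB_0$ the maximum principle gives
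\[
V_\theta-V_{\theta^0}\le\sum_{k\le N}(\theta_k-\theta_k^0)\,R^b(g_k+b\cdot\psi_k)\qquad\text{for all }\theta\in[0,1]^N .
\]
Thus $R^b(g_k+b\cdot\psi_k)=\partial_{\theta_k}V_{\theta^0}$ on the dense set. By continuity this function is the same for all $b\in\cB_0$. Hence so is the matrix $M^b$, which we call $M^0$.

Now let $\theta,\theta'\to\theta^0$. For each $z$ we have
\[
H(x,z)\le H(x,Z_{\theta^0})+b_{\theta,\theta'}\cdot(z-Z_{\theta^0})+o(1),
\]
locally uniformly in $x$. So every weak-$*$ limit point of $b_{\theta,\theta'}$ lies in $\cB_0$, and $M^{b_{\theta,\theta'}}\to M^0$ uniformly on $K$. Choose a ball $Q$ around $\theta^0$ such that $\|M^{b_{\theta,\theta'}}-M^0\|\le c/2$ on $K$ for all $\theta,\theta'\in Q$.

\emph{Step 3.} Fix $x\in K$, and let $E_x\subseteq\R^N$ be the $m$-dimensional row space of $M^0(x)$. By \eqref{eq:diff} and \eqref{eq:rank},
\[
|Z_\theta(x)-Z_{\theta'}(x)|\ge\tfrac c2|\theta-\theta'|\qquad\text{if }\theta,\theta'\in Q\text{ and }\theta-\theta'\in E_x .
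\]
On each slice of $Q$ parallel to $E_x$, the preimage of a Borel set $B\subseteq\R^m$ thus has measure at most $(2/c)^m|B|$. Integration over the slices gives \eqref{eq:density}.
\end{proof}

We next measure how much the optimal drift can vary near a point. Fix an exhaustion of $\cO$ by compact sets $K$, each contained in the interior of the next. Let $\tau_K$ be the exit time from the interior of $K$, and let $R_K:=\sup_{\Theta\times K}|Z_\theta(x)|$.

Write $y=(x,z)\in\R^d$, with $d=n+m$. Choose a smooth $\chi\ge0$ with compact support in $\cO\times\R^m$, equal to one near $K\times\{|z|\le R_K\}$. For large $C_0$, the function
\[
\Phi(y):=C_0|y|^2-\chi(y)H(y)
\]
is convex on $\R^d$. In a separated problem we use $H-f_0$ in place of $H$ in this definition. If $x\in K$ and $r_\theta(x,u)=0$, then the semiconcave function $f(\cdot,u)+a(\cdot,u)\cdot z$ touches $H$ from above at $(x,Z_\theta(x))$. Consequently,
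\begin{equation}\label{eq:subgrad}
a(x,u)=2C_0Z_\theta(x)-p_z\quad\text{for some }p=(p_x,p_z)\in\partial\Phi(x,Z_\theta(x)).
\end{equation}
For $s>0$ set
\[
\omega_s(y):=s^{-2}\sum_{i=1}^d\big[\Phi(y+4ds\,e_i)+\Phi(y-4ds\,e_i)-2\Phi(y)\big]\ge0 .
\]
Let $\E^0$ refer to the diffusion with generator $\cL$. We call $(\theta,x_0)$ \emph{regular} if, for every $K$ in the exhaustion and every $T\in\mathbb N$,
\begin{equation}\label{eq:margin}
\liminf_{j\to\infty}\ \E^0_{x_0}\int_0^{T\wedge\tau_K}\omega_{1/j}\big(x_t,Z_\theta(x_t)\big)\,\d t<\infty .
\end{equation}
In a bang-bang problem this says that, along a sequence $s\to0$, the switching function stays within $s$ of zero for a time of order at most $s$. The regular pairs form a Borel set.

\begin{proposition}\label{prop:margin}
Almost every pair $(\theta,x_0)$ is regular, with respect to the product of $\pi$ and Lebesgue measure. If the problem is separated, then for every $x_0$ the pair $(\theta,x_0)$ is regular for $\pi$-a.e.\ $\theta$.
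\end{proposition}

\begin{proof}
Put $\bar\omega_s(x):=\int_{|z|\le R_K}\omega_s(x,z)\,\d z$. The second difference with step $s$ of a convex Lipschitz function has integral $O(s^2)$ over a bounded interval. Hence $\int_K\bar\omega_s\,\d x\le C$ for $s\le1$.

In a separated problem we even have $\sup_K\bar\omega_s\le C$ for small $s$. Indeed, $H-f_0=h(\zeta)$, where $h$ is concave and Lipschitz and $\zeta=\kappa(x)^\top z$. Since $\zeta$ is a smooth function of $y$, the quantity $s^2\omega_s(y)$ is at most $Cs^2$ plus a constant times the sum of the coordinate second differences of $-h$ at $\zeta$, with step $Cs$. We integrate this bound using the change of variables $z\mapsto\zeta$.

Let $\nu$ be a probability measure on $\cO$ with a bounded positive density or, in the separated case, a Dirac mass. By \eqref{eq:density},
\[
\int_Q\E^0_\nu\int_0^{T\wedge\tau_K}\omega_s(x_t,Z_\theta(x_t))\,\d t\,\d\theta\le C\,\E^0_\nu\int_0^{T\wedge\tau_K}\bar\omega_s(x_t)\,\d t\le C' .
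\]
In the first case the last step uses Lemma \ref{lem:ito}(iii). Fatou's lemma gives \eqref{eq:margin} for a.e.\ $\theta\in Q$ and $\nu$-a.e.\ $x_0$. Countably many sets $Q$ cover almost all of $[0,1]^N$. We conclude by Fubini's theorem in $(\theta_k)_{k>N}$ and a countable intersection over $K$ and $T$.
\end{proof}

The next lemma separates the change of a subgradient in a given direction $w$ from the effect of a small error. Let $\varphi\ge0$ be a mollifier supported in $\bar B_1$ and positive on $B_1$, and let $\varphi_s:=s^{-d}\varphi(\cdot/s)$.

\begin{lemma}\label{lem:convex}
Suppose that $|w|\le\Gamma s$ and $|y'-y-w|\le s$. Set $\widetilde\Phi:=\Phi*\varphi_{2(\Gamma+1)s}$. Then, for $p\in\partial\Phi(y)$ and $p'\in\partial\Phi(y')$,
\[
|p'-p|\le2s\,\omega_s(y)+s\,\omega_s(y')+C_\Gamma\,s^{-1}\,w^\top D^2\widetilde\Phi(y)\,w .
\]
\end{lemma}

\begin{proof}
Subtract from $\Phi$ a supporting affine function at $y$. The result is convex and nonnegative. It is at most $s^2\omega_s(y)$ at the points $y\pm4ds\,e_i$, and hence on $\bar B_{4s}(y)$. Therefore
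\begin{equation}\label{eq:osc}
\operatorname{diam}\partial\Phi(\bar B_{2s}(y))\le s\,\omega_s(y).
\end{equation}
Let $\Psi=\Phi*\varphi_s$. By \eqref{eq:osc}, $|p-\nabla\Psi(y)|\le s\omega_s(y)$ and $|p'-\nabla\Psi(y+w)|\le s\omega_s(y')$. For a unit vector $e$, convexity and \eqref{eq:osc} give
\[
\Psi(y+w)+\nabla\Psi(y+w)\cdot(se-w)\le\Psi(y+se)\le\Psi(y)+s\nabla\Psi(y)\cdot e+s^2\omega_s(y).
\]
Maximizing over $e$ and using Taylor's formula, we obtain
\[
|\nabla\Psi(y+w)-\nabla\Psi(y)|\le s\,\omega_s(y)+s^{-1}\sup_{0\le r\le1}w^\top D^2\Psi(y+rw)\,w .
\]
Finally, $w^\top D^2\Phi\,w$ is a nonnegative measure, and $\varphi_s(\cdot+rw)\le C_\Gamma\,\varphi_{2(\Gamma+1)s}$.
\end{proof}

\begin{proposition}\label{prop:unique}
Let $(\theta,x_0)$ be regular. Then any two optimal controls for $x_0$, defined on the same filtered space with the same $W$, have the same trajectory.
\end{proposition}

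\begin{proof}
Let $(x,u)$ and $(x',u')$ be optimal, and let $\tau:=\inf\{t:x_t\ne x'_t\}$. Suppose that $\P(\tau<\infty)>0$. Choose $K$ and $T$ such that the event $E:=\{\tau<(T-1)\wedge\tau_K\}\in\mathcal F_\tau$ has positive probability. We work on $E$, with constants that may depend on $K$ and $\theta$. For $t\ge\tau$ put
\[
\Delta a_t:=a(x'_t,u'_t)-a(x_t,u_t),\qquad v_t:=\int_\tau^t\Delta a_r\,\d r,\qquad A_t:=\int_\tau^t|\Delta a_r|\,\d r .
\]
For $\rho,\delta\in(0,1)$ define
\[
\sigma:=\inf\{t\ge\tau:A_t\ge\rho\}\wedge(\tau+\delta)\wedge\tau_K\wedge\tau'_K .
\]

\emph{Step 1: the difference points along the noise.} On $[\tau,\sigma]$, the difference $x'_t-x_t$ equals $\int_\tau^tX(x_r)\,\d v_r$ plus a $\d r$-integral and an It\^o integral, both with integrands bounded by $C|x'_r-x_r|$. The inequalities of Doob and Gronwall give
\begin{equation}\label{eq:gron}
\E\Big[1_E\sup_{[\tau,\sigma]}|x'_t-x_t|^2\Big]\le C\rho^2,\qquad
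\E\Big[1_E\sup_{[\tau,\sigma]}|x'_t-x_t-X(x_t)v_t|^2\Big]\le C\delta\rho^2 .
\end{equation}
For the second bound we also used that $v$ has variation at most $\rho$, and that the oscillation of $X(x_t)$ on $[\tau,\sigma]$ has second moment $O(\delta)$.

Letting $\rho\to0$ in the first bound shows that $x'=x$ as long as $A$ vanishes. By the definition of $\tau$, $A_t>0$ for all $t>\tau$, a.s.\ on $E$. Thus, for every $\delta$,
\begin{equation}\label{eq:reach}
\lim_{\rho\to0}\P(E,\ A_\sigma=\rho)=\P(E).
\end{equation}

Let $Y(x):=(x,Z_\theta(x))$, $y_t:=Y(x_t)$, $y'_t:=Y(x'_t)$ and $\Sigma_t:=DY(x_t)X(x_t)$. By Proposition \ref{prop:reg}, up to $\tau_K$ the process $y$ is an It\^o process with bounded drift and with diffusion matrix $\Sigma$, where $\|\Sigma\|\le C_1$. Fix $\Lambda\ge1$, put $s:=\rho/\Lambda$, and let
\[
G:=\Big\{\sup_{[\tau,\sigma]}|y'_t-y_t-\Sigma_tv_t|\le s\Big\}.
\]
Since $Y$ is $C^1$, \eqref{eq:gron} implies
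\begin{equation}\label{eq:G}
\limsup_{\rho\to0}\P(E\setminus G)\le C\Lambda^2\delta .
\end{equation}

\emph{Step 2: the difference of the drifts.} By \eqref{eq:regret}, both controls satisfy \eqref{eq:subgrad} for a.e.\ $t\le\sigma$. On $E\cap G$ we apply Lemma \ref{lem:convex} with $w=\Sigma_tv_t$ and $\Gamma=C_1\Lambda$, and integrate over $[\tau,\sigma]$. Since $|v_t|\le\rho$ and $|y_t'-y_t|\le C\rho$, this gives
\begin{equation}\label{eq:key}
\frac{A_\sigma}{\rho}\le C\delta+\frac2\Lambda\,\Omega_s+C_\Lambda\,\Xi_s,
\end{equation}
where
\[
\Omega_s:=\int_0^{T\wedge\tau_K}\!\omega_s(y_t)\,\d t+\int_0^{T\wedge\tau'_K}\!\omega_s(y'_t)\,\d t,\qquad
\Xi_s:=\int_\tau^\sigma\operatorname{tr}\big(\Sigma_t^\top D^2\widetilde\Phi(y_t)\Sigma_t\big)\,\d t .
\]
The nonnegative quantity $\Xi_s/2$ is the second-order term in It\^o's formula for $\widetilde\Phi(y_t)$. The functions $\widetilde\Phi$ are Lipschitz on bounded sets, uniformly in $\rho<1$. Hence
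\begin{equation}\label{eq:tanaka}
\E[1_E\,\Xi_s]\le C\,\E\big[1_E|y_\sigma-y_\tau|\big]+C\delta\le C\sqrt\delta .
\end{equation}

\emph{Step 3: choice of the constants.} By Girsanov's theorem, $x$ has generator $\cL$ up to $T\wedge\tau_K$ under a probability equivalent to $\P$. The same holds for $x'$ under another such probability. By \eqref{eq:margin}, there is therefore a sequence $s_j\to0$ along which $\Omega_{s_j}$ is tight under $\P$.

Choose $\Lambda$ such that $\P(\Omega_{s_j}>\Lambda/6)\le\P(E)/3$ for all $j$, and take $\rho=\Lambda s_j$. By \eqref{eq:G} and \eqref{eq:tanaka}, we can then choose $\delta$ so small that $C\delta<1/3$ in \eqref{eq:key} and
\[
\limsup_j\big[\P(E\setminus G)+\P(E,\ C_\Lambda\Xi_{s_j}>1/3)\big]\le\P(E)/3 .
\]
Now \eqref{eq:key} gives $\limsup_j\P(E,A_\sigma=\rho)\le2\P(E)/3$, which contradicts \eqref{eq:reach}.
\end{proof}

We can now state and prove the main result.

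\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:dyn}, \ref{ass:cost} and \ref{ass:pert} hold. For $\pi$-a.e.\ $\theta$ and Lebesgue-a.e.\ $x_0\in\cO$, the following statements are true.
\begin{itemize}
\item[(i)] The closed-loop equation, that is, \eqref{eq:state} with $u_t=\widehat u_\theta(x_t)$, has a pathwise unique strong solution $x^\star$ starting at $x_0$. The strong control $\widehat u_\theta(x^\star_t)$ is optimal.
\item[(ii)] On any filtered space, every optimal control has trajectory $x^\star$.
\item[(iii)] If $u^j$ are controls on one filtered space and $J_\theta(x_0,u^j)\to V_\theta(x_0)$, then their trajectories converge to $x^\star$ in probability, uniformly on bounded time intervals.
\end{itemize}
If the problem is separated, then for every $x_0\in\cO$ these statements hold for $\pi$-a.e.\ $\theta$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:margin} we may assume that $(\theta,x_0)$ is regular. A concave function is differentiable almost everywhere. By \eqref{eq:density} and Fubini's theorem, we may therefore also assume that $H(x,\cdot)$ is differentiable at $Z_\theta(x)$ for a.e.\ $x$.

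\emph{Proof of (i) and (ii).} Weak closed-loop solutions exist, and they are optimal by \eqref{eq:regret}. Proposition \ref{prop:unique} gives pathwise uniqueness. By the Yamada--Watanabe theorem \cite[Section 5.3]{KS}, there is a strong solution $x^\star=F(W)$. A second application of Proposition \ref{prop:unique} gives (ii).

\emph{Proof of (iii).} Let $b^\star(x):=a(x,\widehat u_\theta(x))$, and fix $K$, $T$ and $\eta>0$. At a point of differentiability, all minimizers of the Hamiltonian have drift $b^\star(x)$. Hence
\[
\gamma(x):=\inf\{r_\theta(x,u):|a(x,u)-b^\star(x)|\ge\eta\}>0\quad\text{for a.e. }x .
\]
Let $x^j$ be the trajectory of $u^j$. Put $D^j_t:=a(x^j_t,u^j_t)-b^\star(x^j_t)$ before $T\wedge\tau^j_K$, and $D^j_t:=0$ afterwards. If $|D^j_t|\ge\eta$, then for any $\varepsilon>0$ either $\gamma(x_t^j)<\varepsilon$ or $r_\theta(x^j_t,u^j_t)\ge\varepsilon$. The expected time spent in the first case tends to zero with $\varepsilon$, uniformly in $j$, by Lemma \ref{lem:ito}(i). The expected time spent in the second tends to zero with $j$, by \eqref{eq:regret}. Thus $\E\int|D^j_t|^2\,\d t\to0$.

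The processes $W^j:=W+\int_0^\cdot D^j_t\,\d t$ converge to $W$ in probability. They are Brownian motions under Girsanov measures that converge to $\P$ in total variation. Up to $T\wedge\tau^j_K$, the process $x^j$ solves the closed-loop equation driven by $W^j$. By uniqueness of the stopped joint law, it agrees with $F(W^j)$ up to that time. Lusin's theorem gives $F(W^j)\to F(W)$ in probability. Since $K$ and $T$ are arbitrary, (iii) follows.
\end{proof}

\section{Two Case Studies}\label{sec:case}

\subsection{Optimal Lockdown}

In the model of \cite{FF}, the susceptible fraction $S$, the infected fraction $I$ and the transmission rate $\beta$ satisfy
\[
\d S_t=-\beta_tS_tI_t\,\d t,\qquad \d I_t=(\beta_tS_t-\alpha)I_t\,\d t,\qquad \d\beta_t=\mu(\beta_t,\xi_t)\,\d t+\sigma(\beta_t)\,\d W_t .
\]
Here $\alpha>0$, and $\xi_t\in[0,L]$ is the lockdown. The state space is $\cO=\{S,I>0,\ S+I<1\}\times\mathcal I$, for an open interval $\mathcal I\subseteq(0,\infty)$.

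We assume that $\sigma$ is smooth and positive. The drift $\mu$ is continuous and smooth in $\beta$, with derivatives that are locally bounded uniformly in $\xi$. No control drives $\beta$ out of $\mathcal I$. The cost $C(I,\xi)$ is continuous on $[0,1]\times[0,L]$, and Lipschitz and semiconcave in $I$ uniformly in $\xi$.

Take $X_1=\sigma\partial_\beta$, $a=(\mu(\beta,\xi)-\mu(\beta,0))/\sigma(\beta)$ and
\[
X_0=\beta SI(\partial_I-\partial_S)-\alpha I\partial_I+\big(\mu(\beta,0)-\tfrac12\sigma\sigma'\big)\partial_\beta .
\]
The fields $X_1$, $[X_1,X_0]$ and $X_0$ span $\R^3$. So Theorem \ref{thm:main} applies to every perturbation of type (P1). When the lockdown enters the drift linearly, it is enough to perturb its price. Fix $\varepsilon>0$ and put
\[
p_\theta(I):=\varepsilon\sum_{k\ge1}2^{-k}\theta_kI^{k-1}.
\]

\begin{corollary}\label{cor:sir}
Let $\mu(\beta,\xi)=\mu_0(\beta)+\mu_1(\beta)\xi$, where $\mu_1$ has no zeros, and let the running cost be $C(I,\xi)+\xi\,p_\theta(I)$.
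\begin{itemize}
\item[(i)] The conclusions of Theorem \ref{thm:main} hold for $\pi$-a.e.\ $\theta$ and a.e.\ initial state. If $C=C_1(I)+C_2(\xi)$, then for every initial state they hold for $\pi$-a.e.\ $\theta$.
\item[(ii)] Let $C=C_1(I)+c\,\xi$, and put $P_\theta:=c+p_\theta(I)+\mu_1(\beta)\,\partial_\beta V_\theta$. For $\pi$-a.e.\ $\theta$, the closed set $\{P_\theta=0\}$ has locally finite area, and it is a $C^1$ surface outside a closed subset of zero area. Every optimal policy imposes the full lockdown $L$ when $P_\theta<0$ and no lockdown otherwise, at almost all times.
\end{itemize}
\end{corollary}

\begin{proof}
Condition (P2) holds with $\psi=\sigma/\mu_1$ and $q=I$, which gives (i).

In (ii), $P_\theta=c+(\mu_1/\sigma)Z_\theta$ is $C^1$. By \eqref{eq:density} and Fatou's lemma, for a.e.\ $\theta$ and every compact $K'$ there is a sequence $s\to0$ along which $|K'\cap\{|P_\theta|\le s\}|\le Cs$. Let $K$ be compact in the interior of $K'$, and let $\eta$ exceed the maximum of $|\nabla P_\theta|$ on $K'$. For small $s$, the balls of radius $r=s/\eta$ centered on $K\cap\{P_\theta=0\}$ lie in $K'\cap\{|P_\theta|\le s\}$. A maximal disjoint family of them has at most $C\eta r^{-2}$ members, so $K\cap\{P_\theta=0\}$ has area at most $C\eta$. On the subset where also $\nabla P_\theta=0$, the same argument works for every $\eta>0$, so this subset has zero area. The implicit function theorem and \eqref{eq:regret} complete the proof.
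\end{proof}

\begin{remark}\label{rem:quad}
The corollary covers the mean-reverting dynamics \cite[(2.5)]{FF} with $L\le1$. For the quadratic lockdown cost used in the simulations of \cite{FF}, no perturbation is needed. The feedback is then a locally Lipschitz function of the state, by Proposition \ref{prop:reg} with $\theta=0$. So the closed-loop equation has a unique strong solution from every initial state.
\end{remark}

\subsection{An Exceptional Cost}

Consider the double integrator
\begin{equation}\label{eq:double}
\d q_t=v_t\,\d t,\qquad\d v_t=u_t\,\d t+\d W_t,\qquad u_t\in[0,1].
\end{equation}
With a cost that depends only on $x=(q,v)$, this is a separated problem satisfying Assumption \ref{ass:dyn}.

\begin{theorem}\label{thm:counter}
For every $\lambda>0$ there is $f\in C_c^\infty(\R^2)$ such that the problem of minimizing $\E\int_0^\infty e^{-\lambda t}f(q_t,v_t)\,\d t$ under \eqref{eq:double} has a value function in $C_c^\infty(\R^2)$, but has no strong optimal control for any initial state.
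\end{theorem}

\begin{proof}
Let $D=(-1,1)\times(1,2)$, $D_-=(-1,0)\times(1,2)$ and $\Gamma=\{0\}\times(1,2)$. Start the uncontrolled process from Lebesgue measure on $D_-$, and let $\nu\ne0$ be the restriction to $\Gamma$ of its exit distribution from $D_-$. By Proposition \ref{prop:nonstrong} and Fubini's theorem, there is a feedback $b:\R^2\to\{0,1\}$ with two properties. It is locally constant in $D$ outside a null set. For $\nu$-a.e.\ starting point, its closed-loop solution, stopped on leaving $D$, is not a function of $W$.

For $i=0,1$, take a smooth $\gamma_i\ge0$ that is positive exactly on the interior of $D\cap\{b=i\}$. Take also a smooth probability density $\phi_i$ supported in $(3+2i,4+2i)$. Set
\[
\Gamma_i(q,v):=\gamma_i(q,v)+\phi_i(v)\int\gamma_{1-i}(q,v')\,\d v',\qquad V(q,v):=\int_{-\infty}^v(\Gamma_0-\Gamma_1)(q,v')\,\d v' .
\]
Then $\Gamma_0\Gamma_1=0$ and $V\in C_c^\infty$. For $f:=\lambda V-\cL V+\Gamma_1$, It\^o's formula gives
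\[
J(x_0,u)=V(x_0)+\E\int_0^\infty e^{-\lambda t}\big(u_t\Gamma_0(x_t)+(1-u_t)\Gamma_1(x_t)\big)\,\d t .
\]
A Lipschitz feedback that equals $1$ where $\partial_vV\le-\varepsilon$ and $0$ where $\partial_vV\ge\varepsilon$ makes the last term at most $\varepsilon/\lambda$. Thus $V$ is the value function, also among strong controls. An optimal control must equal $b(x_t)$ at almost all times spent in $D$.

Suppose that a strong control is optimal. By Girsanov's theorem, the law of $x_1$ is equivalent to Lebesgue measure. On the event $\{x_1\in D_-\}$, let $T$ be the next exit time from $D_-$. Since $b=0$ in $D_-$, the law of $x_T$ on this event, restricted to $\Gamma$, is equivalent to $\nu$. Conditionally on $W|_{[0,T]}$, the subsequent path is a function of $W_{T+\cdot}-W_T$, and it follows the feedback $b$ until it leaves $D$. This contradicts the choice of $b$.
\end{proof}

\section{Conclusions}\label{sec:concl}

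For hypoelliptic diffusions steered along their noise, smoothness of the cost and of the value function does not ensure that a strong optimal control exists. Under Assumptions \ref{ass:dyn}--\ref{ass:pert} it does exist for almost every cost and almost every initial state, with no convexity. The optimal trajectory is then unique and stable.

Two questions remain open. We have not shown that a given unperturbed cost, such as an exactly proportional lockdown cost, avoids the exceptional set. Our counterexample uses flat functions, so real-analytic costs might always avoid it. We also have not shown that almost every cost works for all initial states at once.

\appendix
\section{Technical Results}\label{sec:app}

\subsection{Linear Theory}\label{sec:lin}

We use two published regularity theorems. Under Assumption \ref{ass:dyn}(i), on each relatively compact open subset of $\cO$ there is $\epsilon>0$ such that
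\begin{align}
\cL w\in H^s_\loc\ &\Longrightarrow\ w,\,X_iw\in H^{s+\epsilon}_\loc &&(s\in\R),\label{eq:Kohn}\\
w,\,\cL w\in L^p_\loc\ &\Longrightarrow\ w\in H^{2\epsilon,p}_\loc\ \text{ and }\ X_iw,\,X_i^2w\in L^p_\loc &&(1<p<\infty),\label{eq:RS}
\end{align}
for $1\le i\le m$. Here $H^{s,p}$ denotes the Bessel potential spaces and $H^s=H^{s,2}$. See \cite[Section 22.2]{Hor} and \cite[Theorem 18]{RS}, respectively.

In \eqref{eq:RS} we also get $X_iw\in H^{\epsilon,p}_\loc$. To see this, straighten $X_i$ to $\partial_1$ and apply the Marcinkiewicz multiplier theorem to $\xi_1\langle\xi\rangle^\epsilon/(\xi_1^2+\langle\xi\rangle^{2\epsilon})$. The closed graph theorem supplies the corresponding interior estimates.

\begin{lemma}\label{lem:est}
Let $K\subset\operatorname{int}K'$ be compact subsets of $\cO$, and let $M\ge0$. There are $p\in[2,\infty)$, $\gamma>0$ and $C$ with the following property. If $w$ is vector-valued, $w,Xw\in L^2(K')$, and $|\cL w|\le M(|w|+|Xw|)+G$ in $K'$, then
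\[
\|w\|_{C^\gamma(K)}+\|Xw\|_{C^\gamma(K)}\le C\big(\|w\|_{L^2(K')}+\|G\|_{L^p(K')}\big).
\]
\end{lemma}

\begin{proof}
Test $\cL w$ against $\chi^2w$, for a cutoff $\chi$. The integrations by parts are justified by \eqref{eq:RS} and Friedrichs' lemma. This bounds $\|\chi Xw\|_{L^2}$ by the right-hand side. Fix $p>\max(2,n/\epsilon)$. A bound on $w,Xw$ in $L^r$, with $r\le p$, bounds $\cL w$ in $L^r$. It therefore bounds $w,Xw$ in $H^{\epsilon,r}$ on a smaller set. Sobolev embedding takes us from $r=2$ to $r=p$ in finitely many steps, and then to $C^\gamma$.
\end{proof}

\begin{lemma}\label{lem:ito}
Let $x$ solve \eqref{eq:state}, with $a(x_t,u_t)$ replaced by a progressive process $a_t$ that is bounded by $M$ up to $\tau_K$.
\begin{itemize}
\item[(i)] There are $C,c>0$, depending only on the vector fields, $K$, $T$ and $M$, such that $\E\int_0^{T\wedge\tau_K}1_B(x_t)\,\d t\le C|B|^c$ for all Borel $B\subseteq K$.
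\item[(ii)] For $w\in\cW$ and up to $\tau_K$, we have $\d w(x_t)=(\cL w+a_t\cdot Xw)\,\d t+Xw\cdot\d W_t$.
\item[(iii)] If $\nu$ has a bounded density, then $\E^0_\nu\int_0^{T\wedge\tau_K}F(x_t)\,\d t\le C\int_KF\,\d x$ for all Borel $F\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
By Girsanov's theorem and the Cauchy--Schwarz inequality, we may take $a_t=0$. Multiply the vector fields by a cutoff that equals one on a compact neighborhood $K'$ of $K$. The adjoint of the modified generator has a bounded zeroth-order coefficient. So the modified semigroup has norm at most $e^{Ct}$ on $L^1(\R^n)$, which proves (iii). By interpolation, its resolvent $\widetilde R_\mu$ is bounded on $L^2$ for large $\mu$.

For $g\in C_c^\infty$, the function $\widetilde R_\mu g$ is continuous, and it is smooth inside $K'$ by \eqref{eq:Kohn}. Lemma \ref{lem:est} gives
\begin{equation}\label{eq:krylov}
\sup_K|\widetilde R_\mu g|\le C(\|g\|_{L^2}+\|g\|_{L^p}).
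\end{equation}
This extends to Borel $g$ and proves (i).

For (ii), let $g=1_{K'}(\mu-\cL)w$, and choose $g_j\in C_c^\infty$ converging to $g$ in $L^2\cap L^p$. The functions $w_j=w+\widetilde R_\mu(g_j-g)$ satisfy $(\mu-\cL)w_j=g_j$ inside $K'$, so they are smooth there. By Lemma \ref{lem:est}, $w_j\to w$ and $Xw_j\to Xw$ uniformly on $K$, and $\cL w_j\to\cL w$ in $L^p(K)$. By \eqref{eq:krylov} we can pass to the limit in It\^o's formula.
\end{proof}

\begin{lemma}\label{lem:exist}\
\begin{itemize}
\item[(i)] If $w\in\cW$ is bounded, $b\in\cB$ and $\lambda w-\cL w-b\cdot Xw\le0$ a.e., then $w\le0$.
\item[(ii)] Equation \eqref{eq:HJB} has a bounded solution in $\cW$. The function $R^bg$ exists, is unique, and satisfies $|R^bg|\le\|g\|_\infty/\lambda$.
\item[(iii)] Let $b_j\to b$ in $\cB$, and let $g_j\to g$ weakly-$*$ in $L^\infty(\cO)$. Then $R^{b_j}g_j\to R^bg$ and $XR^{b_j}g_j\to XR^bg$ locally uniformly.
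\end{itemize}
\end{lemma}

\begin{proof}
(i) Use a Borel feedback that maximizes $a(x,u)\cdot Xw(x)$. Then $e^{-\lambda t}w(x_t)$ is a bounded submartingale that tends to zero.

(ii) Both equations have the form $\lambda w-\cL w=\mathcal H(x,Xw)$, with $\mathcal H$ continuous in its second argument. For every Borel $z(\cdot)$ we can write $\mathcal H(x,z(x))=g(x)+b(x)\cdot z(x)$, where $b\in\cB$ and $|g|\le M$ for a fixed $M$.

Take a cutoff $0\le\chi\le1$ with support $K$, and modify the vector fields as in the preceding proof. For bounded $g$ supported in $K$, the resolvent identity, \eqref{eq:krylov} and Lemma \ref{lem:est} show that $\widetilde R_\lambda g$ is of class $\cW$ inside $K'$. They also show that
\[
\mathcal Tz:=X\widetilde R_\lambda\big(\chi\mathcal H(\cdot,z)\big)\big|_K
\]
is a continuous compact map on $C(K;\R^m)$.

Suppose that $z=r\mathcal Tz$ with $0\le r\le1$. Then $w=r\widetilde R_\lambda(\chi\mathcal H(\cdot,z))$ solves $\lambda w-\cL w-r\chi b\cdot Xw=r\chi g$ inside $K'$. By the strong Markov property, $|w|$ attains its maximum on $K$. From a maximum point, run the diffusion with additional drift $r\chi Xb$ until it leaves a small ball. It\^o's formula gives $|w|\le M/\lambda$. Lemma \ref{lem:est} now bounds $z$, so Schaefer's theorem provides a fixed point. Finally let $\chi\uparrow1$, and extract a limit using Lemma \ref{lem:est}. Uniqueness of $R^bg$ follows from (i).

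(iii) By Lemma \ref{lem:est}, the functions and their $X$-derivatives are relatively compact for locally uniform convergence. Every limit is a bounded solution of the limiting equation, and so equals $R^bg$.
\end{proof}

\subsection{A Feedback without Strong Solutions}

Define
\[
\ell_k:=\exp(-1.01^k),\qquad h_k:=\ell_k^{0.01},\qquad\tau_k:=\ell_k\lceil\ell_k^{-0.1}\rceil .
\]
We use only indices so large that $h_k<1/4$ and $h_{k+1}+\tau_{k+1}<h_k/8$. The $k$-th \emph{zone} is $[h_k,h_k+\tau_k)\times(1,2)$. Divide it into columns of width $\ell_k$ and rows of height $\ell_k^{0.498}$, with the rows shifted by a uniform random offset. Give each resulting cell $C$ a fair bit $\varepsilon_C\in\{0,1\}$. All offsets and bits are independent. Let $b_k$ equal $\varepsilon_C$ on each cell $C$ of zone $k$ and zero elsewhere, and put $b:=\sum_kb_k$.

\begin{proposition}\label{prop:nonstrong}
Fix $v_0\in(1,2)$. For almost every $b$, the weak solution of \eqref{eq:double} with feedback $b$, started at $(0,v_0)$ and stopped on leaving $D=(-1,1)\times(1,2)$, is not a measurable function of $W$.
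\end{proposition}

\begin{proof}
The conditional laws of the solution given $W$ can be chosen jointly measurable in $(b,v_0,W)$. In particular, the property in the statement is measurable in $(b,v_0)$.

\emph{Step 1: a coupling.} Let $b^{(n)}:=\sum_{k<n}b_k$. Take $W$ independent of the offsets and bits. Given all of these, draw $x$ and $x'$ independently from the conditional laws of the solutions with feedbacks $b$ and $b^{(n)}$. Stop each path when it reaches $q=h_k$ or leaves $D$. By Girsanov's theorem, the joint law of each stopped path and $W$ depends only on $(b_j)_{j>k}$. Hence, given $W$, the stopped paths are independent of the offset and bits of zone $k$.

Almost surely, $W$ is $0.499$-H\"older on $[0,1]$ and has the following property for all large $k$.
\begin{itemize}
\item[(B)] Let $\mathcal J\subset[\tau_k,1/2]$ be an interval of length $\tau_k/4$, and let $\delta\in\ell_k\mathbb Z$ with $0<|\delta|\le\ell_k^{0.905}$. Then at least half of the points $t\in\mathcal J\cap\ell_k\mathbb Z$ satisfy $|W_{t+\delta}-W_t|\ge|\delta|^{1/2}/2$.
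\end{itemize}
Indeed, each residue class modulo $\delta$ gives at least $c\ell_k^{-0.005}$ independent events of probability greater than $0.6$. The number of cases is polynomial in $1/\ell_k$, so Hoeffding's inequality and the Borel--Cantelli lemma apply.

We condition on such a $W$. Constants, and the meaning of ``large $k$'', may depend on $W$ and $v_0$ but not on $n$ or $b$. We consider only an initial time interval on which all paths stay in $D$, where their speed lies between $1$ and $2$.

Let $T_k$ be the time at which $q^0_t:=v_0t+\int_0^tW_r\,\d r$ reaches $h_k$. Between zones $k+1$ and $k$, the solution $x$ agrees with the \emph{frozen path}
\[
p_t:=(q^0_t+c_k+A_kt,\ v_0+W_t+A_k).
\]
Here $A_k=\int b(x_t)\,\d t$ and $c_k=-\int t\,b(x_t)\,\d t$, with integrals taken up to the entrance into zone $k$. Both are $O(\tau_{k+1})=O(\ell_k^{0.909})$. Define $p'$, $A'_k$ and $c'_k$ in the same way for $x'$, and put
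\[
\Delta_k:=c_k-c'_k+(A_k-A'_k)T_k,\qquad\mathcal A_k:=\{|\Delta_k|\ge\ell_k^{0.99}\}.
\]
We will show that, for large $k<n$,
\begin{equation}\label{eq:step}
\P(\mathcal A_k\setminus\mathcal A_{k-1}\mid W)\le C\ell_k^{0.001},\qquad\P(\mathcal A_{n-1}^c\mid W)\le C\ell_n^{0.001}.
\end{equation}
Write $\ell=\ell_k$ and $\tau=\tau_k$, and condition also on $p$ and $p'$.

\emph{Step 2: the effect of one zone.} All four paths cross zone $k$ within $O(\tau)$ of the time $T_k$. During the crossing, $x$ and $p$ differ by $O(\tau^2)$ in position and by $O(\tau)$ in velocity. The time that $p$ spends this close to a column edge is $O(\tau^3/\ell)$. Averaged over the offset, the time that it spends this close to a row edge is $O(\tau^2\ell^{-0.498})$. Both are $O(\ell^{1.3})$. So, outside an event of probability $O(\ell^{0.2})$,
\[
\int|b_k(x_t)-b_k(p_t)|\,\d t\le\ell^{1.1},
\]
and the same holds for $x'$ and $p'$.

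Let $m_C$ and $m'_C$ be the times that $p$ and $p'$ spend in the cell $C$. For $k=n$, set $m'_C:=0$ instead. Outside the exceptional event,
\begin{equation}\label{eq:born}
\Delta_{k-1}=c_k-c'_k+(A_k-A'_k)T_{k-1}+(T_{k-1}-T_k)\sum_C\varepsilon_C(m_C-m'_C)+O(\ell^{1.1}).
\end{equation}

\emph{Step 3: many cells are visited by one path only.} Suppose that $k<n$ and that $\mathcal A_k$ holds. During the crossing, the positions of $p$ and $p'$ differ by $\Delta_k+O(\ell)$. Both speeds equal $\bar v+O(\tau^{0.499})$, where $\bar v=v_0+W_{T_k}$. Since $|\Delta_k|\tau^{0.499}=O(\ell)$, the points $p_t$ and $p'_s$ can share a column only if $s=t+\delta+O(\ell)$. Here $\delta$ is a multiple of $\ell$ nearest to $\Delta_k/\bar v$, so $\ell^{0.99}/3\le|\delta|\le\ell^{0.905}$.

If $t$ satisfies the inequality in (B), the velocities of $p_t$ and $p'_s$ then differ by at least
\[
c\ell^{0.495}-O(\ell^{0.499})>\ell^{0.498}.
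\]
So $p'$ does not visit the cell of $p_t$. The crossing lasts at least $\tau/2$. By (B) there are at least $c\ell^{-0.1}$ such grid times $t$, and at most two belong to any column. For $k=n$ we simply use all grid times.

These times do not depend on the offset. For each of them, $p$ crosses the whole column inside one cell unless $p_t$ is within $O(\ell^{0.499})$ of a row edge. That has probability $O(\ell^{0.001})$. By Markov's inequality, outside an event of probability $O(\ell^{0.001})$ there are $M\ge c\ell^{-0.1}$ cells with $m_C-m'_C\ge\ell/2$.

We now use the Erd\H{o}s--Littlewood--Offord inequality \cite{Erd}. It states that a weighted sum of independent fair bits, with $M$ weights of size at least $h$, falls in a given open interval of length $h$ with probability at most $M^{-1/2}$. Since $T_{k-1}-T_k\ge h_{k-1}/4$, failure of $\mathcal A_{k-1}$ confines the sum in \eqref{eq:born} to a fixed interval of length $O(\ell_{k-1}^{0.98})=O(\ell^{0.97})$. This has probability $O(\ell^{0.97}\ell^{-1}\ell^{0.05})=O(\ell^{0.02})$. We have proved \eqref{eq:step}.

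\emph{Step 4: conclusion.} For large $k$, both solutions lie between zones $k+1$ and $k$ at time $t_k:=h_k/4$, and so $|\Delta_k|\le2|x_{t_k}-x'_{t_k}|$. Let $\mathcal E_k$ be the event that $x$ stays in $D$ up to $t_k$ and $|x_{t_k}-x'_{t_k}|\ge\ell_k^{0.99}/2$. Summing \eqref{eq:step} and averaging over $W$, we obtain
\begin{equation}\label{eq:sep}
\lim_{k\to\infty}\ \inf_{n>k}\P(\mathcal E_k)=1 .
\end{equation}

For fixed $b$, we have $b^{(n)}\to b$ boundedly and pointwise. By Girsanov's theorem, $(x',W)$ converges in law to $(x,W)$. The law of $W$ is fixed, so by Lusin's theorem this convergence extends to bounded test functions that are continuous in the path and only measurable in $W$. If the stopped path $x$ is a function of $W$, it follows that $\P(\mathcal E_k\mid b)\to0$ as $n\to\infty$, for every $k$. By \eqref{eq:sep}, the set of such $b$ has probability zero.
\end{proof}

\end{document}
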